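# Set Membership Identification of Well-Excited Switched Systems: A Polynomial-Time Algorithm for a Fixed Number of Subsystems, Minimax Optimal for FIR Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a switched ARX system with $s$ subsystems, each with $n$ parameters, when the switching is hidden and the noise is only known to be bounded by $\epsilon$. Our main result is an algorithm, based on semidefinite programming, that runs in polynomial time for fixed $s$ and returns at most $s$ submodels. Each comes with a certificate that it is close to a submodel of every system consistent with the data. Conversely, every subsystem whose regressors satisfy an excitation condition with constant $\kappa$ is recovered within $15\kappa\epsilon$. No dwell time, initial guess or separation between subsystems is needed.

We then bound $\kappa$ for white Gaussian inputs and records whose length is polynomial for fixed $s$. For uniformly stable and reachable systems with exogenous switching, and noise below an explicit threshold, the error is $O(\sqrt s\,\epsilon/\lambda)$, where $\lambda$ is the reachability margin. For finite impulse response (FIR) subsystems, each active a fraction at least $w$ of the time under completely arbitrary switching, it is $O(s\epsilon/w)$. For $n,s\ge2$ and $w\le1/(2s)$, no open-loop input of unit power and no estimator can improve this order. Finally, for FIR models with Gaussian input, we obtain an approximation scheme for the consistency problem that uses no extra submodels.

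*Key words:* System identification, hybrid systems, worst-case error, convex optimization.

## 1 Introduction and Motivation

A central task in hybrid system identification is to recover a known number $s$ of linear submodels from a record in which the active submodel is not observed. Without noise, the algebraic method of Vidal *et al.* [21] does so by finding and differentiating a polynomial of degree $s$ that vanishes on the data. Ozay, Lagoa and Sznaier [19] carried this idea over to bounded noise. They reduced the search for the polynomial to rank minimization over moment sequences, and proved that exact solutions converge to the true system as the noise bound $\epsilon$ tends to zero.

That work leaves two basic questions open. The rank is minimized by a heuristic, so is there an efficient method that is guaranteed to succeed at a fixed noise level? And how small can the identification error be made at that level?

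Later work gives partial answers. Switching regression is NP-hard already for two submodels [18], and the globally convergent algorithms of [18,3] are exponential in the number $n$ of parameters. The error bounds of [1] concern the global minimizer of a nonconvex cost. The method of [12] relies on a statistical description of the noise.

More is known for independent Gaussian regressors. A convex method handles two submodels [7]. If in addition the labels are independent of the regressors and the noise is Gaussian, the distribution of the data can be learned in time polynomial in both $n$ and $s$ [6]. Closest to our setting is list-decodable regression [17,20], which also tolerates outliers. If a submodel generates an independent Gaussian sample forming a fraction $w$ of the data, the algorithm of [17] returns $O(1/w)$ candidates, one of which has error about $\epsilon/w$ plus a chosen tolerance. The exponent of its running time is a high power of $1/w$, and this remains so in later improvements [13].

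In this paper we keep the polynomial of [21,19] but replace the rank condition by convex constraints that express its log-concavity. Let $T$ be the record length and $N=\binom{n+s}{s}$ the size of the Veronese embedding. Our main result, Theorem 1, is deterministic and holds for any switching mechanism. In time polynomial in $T$ and $N$, it recovers every submodel with $\kappa$-exciting regressors within $15\kappa\epsilon$. It returns at most $s$ submodels, and certifies each of them whether or not the excitation condition holds.

The second part of the paper evaluates this bound for white Gaussian inputs and long enough records.

- For uniformly stable and reachable ARX systems with exogenous switching and noise below an explicit threshold, the error is at most $75\sqrt s\,\epsilon/\lambda$ (Theorem 2). It does not depend on the relative frequencies of the submodels.
- For FIR submodels, the switching may be chosen with full knowledge of the input. If each submodel is active a fraction at least $w$ of the time, the error is $O(s\epsilon/w)$ at every noise level (Theorem 3). For $n,s\ge2$ and $w\le1/(2s)$, this is the minimax order over all open-loop inputs of unit power and all estimators (Theorem 4).
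- For FIR models and arbitrary outputs, the consistency problem of [19] can be solved in polynomial time for fixed $s$, up to any fixed relative slack in the noise bound and in the fraction of samples explained (Theorem 6).

Section 2 collects background material. Section 3 states the problem and develops the algorithm. Section 4 bounds the worst-case error from above and below, and Section 5 treats consistency. Section 6 gives an example and Section 7 concludes. Two technical arguments are deferred to the appendices.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ of a vector, matrix or array is the Euclidean norm of its entries, and $\|\cdot\|_{op}$ is the spectral norm. The Hausdorff distance between finite sets is $d_H$. The letter $C$ denotes absolute constants, and $g$ a standard Gaussian vector.

A *form* of degree $s$ is a map $P=(P_a)$ into some Euclidean space whose components are homogeneous polynomials of degree $s$. We write $\nabla^kP$ for the array of all its $k$th partial derivatives and $\Delta P$ for its Laplacian. The *Gram matrix* of $P$ is $\sum_a c_ac_a^T$, where $c_a$ is the coefficient vector of $P_a$. The Veronese map $\nu:\mathbb R^{n+1}\to\mathbb R^N$ lists the monomials of degree $s$. Note that $2^{\min(n,s)}\le N\le(n+1)^s$.

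### 2.2 Inequalities for polynomials

**Fact 1** (see [14]). *A vector-valued polynomial $Q$ of degree at most $d$ has an orthogonal Hermite expansion $\sum_{k\le d}Q^{[k]}$, with $(\Delta-x\cdot\nabla)Q^{[k]}=-kQ^{[k]}$. Moreover,*
$$
\mathbb E\|\nabla Q(g)\|^2\le d\,\mathbb E\|Q(g)\|^2,\qquad 
\mathbb E\|Q(g)\|^4\le 9^d\big(\mathbb E\|Q(g)\|^2\big)^2. \tag{1}
$$

The second inequality follows from scalar hypercontractivity and the triangle inequality in $L^2$.

**Fact 2** (see [4, Section 5.6]). *If $q$ is a real univariate polynomial of degree at most $s$ and $K>0$, the set $\{x\in\mathbb R:|q'(x)|>K|q(x)|\}$ has measure at most $Cs/K$.*

### 2.3 A uniform law of large numbers

**Fact 3** (see [5, Chapter 13]). *Let $U_1,\dots,U_m$ be independent random vectors in $\mathbb R^d$. With probability at least $1-\delta$, for all $Y\in\mathbb R^d$,*
$$
\Big|\frac1m\sum_t\big(\mathbf 1\{Y^TU_t\ge0\}-\Pr\{Y^TU_t\ge0\}\big)\Big|\le C\sqrt{\frac{d+\log(1/\delta)}{m}} .
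$$

This is the Vapnik–Chervonenkis bound for halfspaces. Its proof by symmetrization and bounded differences does not require identical distributions.

## 3 Set Membership Identification with Certified Error Bounds

Consider the switched ARX model
$$
y_t=\theta_{\sigma_t}^T\varphi_t+\eta_t,\qquad |\eta_t|\le\epsilon,\qquad t=1,\dots,T, \tag{2}
$$
where $\varphi_t=[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c}]^T\in\mathbb R^n$ and $\sigma_t\in\{1,\dots,s\}$ is hidden. The FIR case is $n_a=0$.

The a priori information consists of $s$, $n_a$, $n_c$, $\epsilon>0$ and a bound $\|\theta_i\|\le B$. The value of $B$ affects only the running time, and only logarithmically. The *consistency set* $\mathcal T$ consists of all $\Theta=(\theta_1,\dots,\theta_s)$ that obey this bound and satisfy (2) for some $\sigma$ and $\eta$. When measuring distances, we regard $\Theta$ as a set. Samples with $\varphi_t=0$ are checked against $|y_t|\le\epsilon$ and then deleted.

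**Problem 1 (Certified identification).** *Find at most $s$ submodels that approximate the true ones, together with error bounds valid for every element of $\mathcal T$.*

**Problem 2 (Worst-case error).** *Determine the smallest error that any input and any estimator can guarantee.*

### 3.1 Algebraic formulation

For a form $P$, define the matrix
$$
H_P=\sum_a\big(\nabla P_a\nabla P_a^T-P_a\nabla^2P_a\big).
$$
Its trace is $\|\nabla P\|^2-P^T\Delta P$. For any linear map $A$,
$$
H_{P\circ A}(x)=A^TH_P(Ax)A. \tag{3}
$$

Let $b_j=[1,-\theta_j^T]^T$ and $\ell_j(z)=b_j^Tz$. The hybrid decoupling polynomial of [21] is $p=\prod_j\ell_j$. Since $H_p=-p^2\nabla^2\log|p|$ wherever $p\ne0$, we have the identity
$$
H_p(z)=\sum_{j=1}^s b_jb_j^T\prod_{k\ne j}\ell_k(z)^2\succeq0. \tag{4}
$$
This is the multivariate form of Laguerre's inequality $p'^2-pp''\ge0$. It shows that $H_p(z)$ is the moment matrix of a measure carried by the submodels. We will read an estimate from the mean of this measure and an error bound from its second moment.

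Both $p^2$ and $H_p$ are quadratic in the coefficients of $p$, so they can be linearized. For a symmetric $N\times N$ matrix $X$, put
$$
F_X=\nu^TX\nu,\qquad [H_X]_{ij}=(\partial_i\nu)^TX\,\partial_j\nu-\nu^TX\,\partial_i\partial_j\nu .
$$
If $X\succeq0$, then $X$ is the Gram matrix of a form $Q$, and $F_X=\|Q\|^2$, $H_X=H_Q$. Finally, write
$$
H_X=\begin{bmatrix}h_X&-m_X^T\\-m_X&*\end{bmatrix},\qquad 
J_\theta=\begin{bmatrix}\theta^T\\ I\end{bmatrix},\qquad 
D_X(\theta,z)=\operatorname{tr}\big(J_\theta^TH_X(z)J_\theta\big),
$$
where $h_X$ is a scalar.

**Example 1.** If $s=2$ and $X$ is the Gram matrix of $p$, then $h_X=\ell_1^2+\ell_2^2$ and
$$
\frac{m_X}{h_X}=\frac{\ell_2^2\theta_1+\ell_1^2\theta_2}{\ell_1^2+\ell_2^2},\qquad 
\frac{D_X}{h_X}=\frac{\ell_2^2\|\theta-\theta_1\|^2+\ell_1^2\|\theta-\theta_2\|^2}{\ell_1^2+\ell_2^2}.
$$

### 3.2 A convex relaxation without rank constraints

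Let $z_t(\eta)=[y_t-\eta,\varphi_t^T]^T$, and let $Z=\{z_t(\eta):1\le t\le T,\ |\eta|\le\epsilon\}$. Define $\mathcal K$ as the set of matrices $X$ such that
$$
X\succeq0,\qquad H_X(z)\succeq0,\qquad F_X(z)+1\le5\epsilon^2h_X(z)\qquad\text{for all }z\in Z. \tag{5}
$$
The constant $1$ only fixes the scale. For $\theta\in\mathbb R^n$ and $r>0$, let
$$
\mathcal K(\theta,r)=\{X\in\mathcal K:\ D_X(\theta,z)\ge r^2h_X(z)\text{ for all }z\in Z\}. \tag{6}
$$
As in [19], each sample involves a single scalar noise variable. Its constraints say that certain univariate matrix polynomials are positive semidefinite on an interval, and such conditions have exact semidefinite representations [8].

**Lemma 1.** *If $\Theta\in\mathcal T$, then $\mathcal K\ne\emptyset$. If also $\operatorname{dist}(\theta,\Theta)\ge r$, then $\mathcal K(\theta,r)\neq\emptyset$.*

*Proof:* Choose $\tau>0$ with $\tau^2\|\varphi_t\|^2\le\epsilon^2/2$ for all $t$. Replace each $\theta_j$ by $\theta_j+\tau g_j$, with independent standard Gaussian $g_j$. Let $X$ be the expected Gram matrix of the resulting decoupling polynomial.

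At $z=z_t(\eta)$, put $a_j=\ell_j(z)^2+\tau^2\|\varphi_t\|^2$ and $\omega_j=\prod_{k\ne j}a_k$. By (4) and independence,
$$
F_X=\prod_ja_j,\qquad H_X=\sum_j\omega_j\big(b_jb_j^T+\tau^2\operatorname{diag}(0,I)\big). \tag{7}
$$
Hence $h_X=\sum_j\omega_j$ and $D_X=\sum_j\omega_j(\|\theta-\theta_j\|^2+n\tau^2)$.

For $j=\sigma_t$ we have $|\ell_j(z)|\le2\epsilon$, so $F_X=a_j\omega_j\le4.5\,\epsilon^2h_X$. Also $h_X\ge(\tau\|\varphi_t\|)^{2s-2}>0$. A large multiple of $X$ therefore satisfies (5), and it satisfies (6) when $\operatorname{dist}(\theta,\Theta)\ge r$. □

Thus emptiness of $\mathcal K(\theta,r)$ certifies that *every* consistent system has a submodel at distance less than $r$ from $\theta$. A converse requires excitation.

**Definition 1.** *A finite set $S\subset\mathbb R^n\setminus\{0\}$ is $\kappa$-exciting if, for every form $P$ of degree $s$ on $\mathbb R^n$ with $H_P\succeq0$ on $S$, there is a point $x\in S$ such that*
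$$
\operatorname{tr}H_P(x)\le\kappa^2\|P(x)\|^2. \tag{8}
$$

**Remark 1.** It suffices that $\sum_{x\in S}\operatorname{tr}H_P(x)\le\kappa^2\sum_{x\in S}P(x)^2$ for all scalar forms $P$ of degree $s$. This is a generalized eigenvalue bound, and it holds for some $\kappa$ whenever the Veronese matrix of $S$ has full column rank. For $s=1$ it reads $|S|^{-1}\sum_{x\in S}xx^T\succeq\kappa^{-2}I$, the classical persistence of excitation condition.

Given $\Theta\in\mathcal T$ and a switching sequence for which (2) holds, let $S_i$ be the set of nonzero regressors $\varphi_t$ with $\sigma_t=i$.

**Lemma 2.** *Suppose that $S_i$ is $\kappa$-exciting, and let $r_*=\sqrt5\,\kappa\epsilon$.*

*(a) For every $X\in\mathcal K$ there is $z\in Z$ with $\|m_X(z)/h_X(z)-\theta_i\|\le r_*$.*

*(b) If $r>\|\theta-\theta_i\|+r_*$, then $\mathcal K(\theta,r)=\emptyset$.*

*Proof:* Let $X\in\mathcal K$ be the Gram matrix of $Q$, and set $P=Q\circ J_{\theta_i}$. If $\sigma_t=i$, then $z=J_{\theta_i}\varphi_t=z_t(\eta_t)$ lies in $Z$. By (3),
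$$
H_P(\varphi_t)=J_{\theta_i}^TH_X(z)J_{\theta_i}\succeq0,\qquad \|P(\varphi_t)\|^2=F_X(z).
$$
Definition 1 and (5) therefore give one such $z$ with
$$
D_X(\theta_i,z)\le\kappa^2F_X(z)\le r_*^2\,h_X(z). \tag{9}
$$
By (5), $h_X(z)>0$. Put $\gamma=m_X(z)/h_X(z)$. Completing the square gives, for every $\theta$,
$$
\frac{D_X(\theta,z)}{h_X(z)}=\|\theta-\gamma\|^2+\frac{D_X(\gamma,z)}{h_X(z)},
$$
and the last term is nonnegative because $H_X(z)\succeq0$. Together with (9), this proves (a).

The same identity shows that $(D_X/h_X)^{1/2}$ is 1-Lipschitz in $\theta$. By (9) it is at most $\|\theta-\theta_i\|+r_*$, so $X$ violates (6) for any larger $r$. Since $X$ was arbitrary, (b) follows. □

Note that *every* feasible $X$, whatever its rank, contains an accurate estimate of every well-excited submodel.

### 3.3 Recovering the submodels

The point $z$ in Lemma 2(a) is unknown. However, $m_X(z_t(\eta))$ is a polynomial of degree at most $2s-2$ in $\eta$. Its coefficient vectors span a subspace $W_t\subset\mathbb R^n$ of dimension at most $\min(n,2s-1)$, and one of these subspaces contains the estimate. We search them from coarse to fine scales, testing candidates with (6).

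Using a ratio of moments as the estimate attached to a sample resembles the rounding by votes of [17]. Shrinking and pruning a list of candidates is a familiar device [9,6].

---

**Algorithm 1: Certified identification** (parameter $\kappa>0$)

1. Find $X\in\mathcal K$. If there is none, report $\mathcal T=\emptyset$. Otherwise compute the subspaces $W_t$.
2. Put $r_k=5\kappa\epsilon\,2^k$. Let $k_0\ge0$ be the least integer with $r_{k_0}\ge B$, and set $\mathcal C_{k_0+1}=\{0\}$.
3. For $k=k_0,\dots,0$:
   - In each $W_t$, take a cubic grid with covering radius $r_k/10$. The candidates are the grid points within $7r_k$ of $\mathcal C_{k+1}$.
   - Accept a candidate $\theta$ if $\mathcal K(\theta,r_k)=\emptyset$.
   - Let $\mathcal C_k$ be a maximal set of accepted candidates with pairwise distances at least $2r_k$. If $|\mathcal C_k|>s$, report $\mathcal T=\emptyset$.
4. Return $\hat\Theta=\mathcal C_0$.

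---

Let $\Lambda\ge2$ be an upper bound on $n$, $B$, $\epsilon^{\pm1}$, $\kappa^{\pm1}$, $|y_t|$ and $\|\varphi_t\|^{\pm1}$. We can now state the main result.

**Theorem 1.** *Algorithm 1 can be implemented in time polynomial in $T$, $N$ and $\log\Lambda$. If $\mathcal T\ne\emptyset$, it returns a set $\hat\Theta$ of at most $s$ points. For every $\Theta\in\mathcal T$ and every associated switching sequence:*

*(i) each point of $\hat\Theta$ is at distance less than $5\kappa\epsilon$ from $\Theta$;*

*(ii) each $\theta_i$ for which $S_i$ is $\kappa$-exciting is at distance less than $15\kappa\epsilon$ from $\hat\Theta$.*

*In particular, if all the $S_i$ are $\kappa$-exciting, then $d_H(\hat\Theta,\Theta)<15\kappa\epsilon$.*

*Proof:* Let $\Theta\in\mathcal T$. By Lemma 1, Step 1 succeeds, and the open ball of radius $r_k$ around each point of $\mathcal C_k$ meets $\Theta$. These balls are disjoint, so $|\mathcal C_k|\le s$. The case $k=0$ gives (i).

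For (ii), we show by downward induction that $\operatorname{dist}(\theta_i,\mathcal C_k)<3r_k$. At the start of round $k$ we have $\operatorname{dist}(\theta_i,\mathcal C_{k+1})<6r_k$, either by induction or because $B\le r_{k_0}$. Since $r_*\le r_k/\sqrt5$, Lemma 2(a) gives a grid point $\theta$ with
$$
\|\theta-\theta_i\|\le r_*+r_k/10<r_k .
$$
This point is a candidate. It is accepted by Lemma 2(b), because
$$
\|\theta-\theta_i\|+r_*\le\big(2/\sqrt5+1/10\big)r_k<r_k .
$$
By maximality, $\operatorname{dist}(\theta,\mathcal C_k)<2r_k$, which completes the induction. The running time is established in Appendix A. □

**Remark 2.** If $\hat\Theta$ has $s$ points, the disjoint balls in the proof contain one submodel each. The *entire* consistency set is then certified to lie within $5\kappa\epsilon$ of $\hat\Theta$, submodel by submodel, up to relabeling. By (ii), this happens whenever all the $S_i$ are $\kappa$-exciting and the true submodels are at least $30\kappa\epsilon$ apart.

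**Remark 3.** If $\kappa$ is unknown, run the algorithm for successively doubled values. Keep a point produced with $r=5\kappa\epsilon$ if it is at least $2r$ from all points kept earlier. The certified balls remain disjoint, so at most $s$ points are kept. Once a value is reached for which all the $S_i$ are $\kappa$-exciting, every submodel is within $5r$ of a kept point, and all points with radius $8r$ or more are rejected. The error is thus at most $25\kappa\epsilon$ for that value.

## 4 Excitation and Worst-Case Error

We call the input *white Gaussian* if the $u_t$ are independent standard normal variables. We show next that such inputs give values of $\kappa$ that have no explicit dependence on the dimension.

### 4.1 ARX systems with exogenous switching

The regressor obeys $\varphi_{t+1}=A_{\sigma_t}\varphi_t+e_uu_t+e_y\eta_t$, where $A_i$ is the companion-type matrix of submodel $i$ and $e_u,e_y$ are coordinate vectors ($e_y=0$ in the FIR case). Let $\Phi_{t,k}=A_{\sigma_{t-1}}\cdots A_{\sigma_{t-k}}$, with $\Phi_{t,0}=I$. For a window length $L$, let $G_t=[\Phi_{t,0}e_u,\dots,\Phi_{t,L-1}e_u]$.

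**Assumption 1.** *The sequence $\sigma$ and the initial regressor $\varphi_1$ are fixed before $u_1,u_2,\dots$ are drawn. There are $M\ge1$, $\rho\in(0,1)$ and $\lambda>0$ such that $\|\Phi_{t,k}\|_{op}\le M\rho^k$ for $0\le k<t$, and $G_tG_t^T\succeq\lambda^2I$ for $t>L$.*

The last condition persists when $L$ increases. For $n_c\ge1$ and generic parameters, it holds with $L=n$ and some $\lambda>0$ along all switching sequences. Indeed, for each of the finitely many mode patterns in a window, $\det G_t$ is a polynomial in the parameters. It equals $\pm1$ when every submodel is $y_t=u_{t-n_c}$.

**Lemma 3.** *For a form $P$ of degree $s$, let $K=2\sqrt s$ and*
$$
R_P=\sum_{k\ge1}K^{-2k}\|\nabla^kP\|^2+\sum_{k\ge0}K^{-2k-4}\|\nabla^k\Delta P\|^2 .
$$
*(a) $\Pr\{R_P(g)\le\|P(g)\|^2\}\ge9^{-s}/4$.*

*(b) If $P\not\equiv0$, $R_P(x)\le\|P(x)\|^2$ and $\|x'-x\|\le1/(8\sqrt s)$, then $P(x')\ne0$ and $\operatorname{tr}H_P(x')\le25s\|P(x')\|^2$.*

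*Proof:* (a) Euler's identity $x\cdot\nabla P=sP$ and Fact 1 give $\Delta P=\sum_k(s-k)P^{[k]}$. Hence $\mathbb E\|\Delta P\|^2\le s^2\,\mathbb E\|P\|^2$. Iterating the first inequality in (1) yields
$$
\mathbb ER_P\le\big(\tfrac13+\tfrac1{12}\big)\mathbb E\|P\|^2\le\tfrac12\mathbb E\|P\|^2 .
$$
Let $\mathcal A$ be the event in (a). Since $\|P\|^2<R_P$ outside $\mathcal A$, we get $\mathbb E[\|P\|^2\mathbf 1_{\mathcal A}]\ge\frac12\mathbb E\|P\|^2$. The Cauchy–Schwarz inequality and the second inequality in (1) now give (a).

(b) At $x$ we have $\|\nabla^kP\|\le K^k\|P\|$ and $\|\nabla^k\Delta P\|\le K^{k+2}\|P\|$ for all $k$. In particular $P(x)\ne0$, since otherwise $P\equiv0$. As $K\|x'-x\|\le1/4$, Taylor's formula gives
$$
\|P(x')\|\ge(2-e^{1/4})\|P(x)\|,\quad 
\|\nabla P(x')\|\le e^{1/4}K\|P(x)\|,\quad 
\|\Delta P(x')\|\le e^{1/4}K^2\|P(x)\|.
$$
Since $e^{1/4}/(2-e^{1/4})<1.8$, we obtain $\operatorname{tr}H_P(x')\le(1.8^2+1.8)\,4s\,\|P(x')\|^2\le25s\|P(x')\|^2$. □

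**Theorem 2.** *Let the input be white Gaussian and let Assumption 1 hold. Suppose that*
$$
\frac{M}{1-\rho}\Big(\epsilon+\rho^L\big(\|\varphi_1\|+\sqrt{2\log(4T/\delta)}\big)\Big)\le\frac{\lambda}{8\sqrt s}, \tag{10}
$$
*and that each submodel is active at least $C\,81^sL\,(N^2+\log(1/\delta))$ times after time $L$. Then with probability at least $1-\delta$, simultaneously for all admissible noise sequences, every $S_i$ is $\kappa$-exciting with $\kappa=5\sqrt s/\lambda$. With this $\kappa$, Algorithm 1 achieves*
$$
d_H(\hat\Theta,\Theta)\le75\sqrt s\,\epsilon/\lambda .
$$
*In the FIR case one may take $L=n$ and $\lambda=1$, and (10) is not needed.*

*Proof:* For $t>L$, write $\varphi_t=G_t\bar u_t+d_t$, where $\bar u_t=[u_{t-1},\dots,u_{t-L}]^T$. With probability at least $1-\delta/2$, we have $|u_t|\le\sqrt{2\log(4T/\delta)}$ for $1\le t\le T$. Summing the contributions of the noise, the older inputs and the initial condition, we find that $\|d_t\|$ is then at most the left side of (10). In the FIR case $d_t=0$.

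Let $\Sigma_t=G_tG_t^T$ and $g_t=\Sigma_t^{-1/2}G_t\bar u_t$. The vectors $g_t$ are standard Gaussian and do not depend on the noise. Moreover,
$$
\|\Sigma_t^{-1/2}\varphi_t-g_t\|\le\|d_t\|/\lambda\le1/(8\sqrt s). \tag{11}
$$

Fix $i$. Among the times $t>L$ with $\sigma_t=i$, keep the largest residue class modulo $L$. The corresponding $g_t$ are independent. For a form $P$, let $P_t=P\circ\Sigma_t^{1/2}$. The inequality $R_{P_t}(g_t)\le\|P_t(g_t)\|^2$ is linear in the Gram matrix of $P$, which has at most $N^2$ entries. By Lemma 3(a) and Fact 3, with probability at least $1-\delta/(2s)$, every $P$ satisfies this inequality at one of the retained times.

Let $P\not\equiv0$ satisfy $H_P\succeq0$ on $S_i$, and take such a time $t$. By (11) and Lemma 3(b), $P(\varphi_t)\ne0$, so $\varphi_t\in S_i$. By (3) and the same lemma,
$$
\lambda^2\operatorname{tr}H_P(\varphi_t)\le\operatorname{tr}\big(\Sigma_tH_P(\varphi_t)\big)=\operatorname{tr}H_{P_t}(\Sigma_t^{-1/2}\varphi_t)\le25s\|P(\varphi_t)\|^2 .
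$$
This is (8). It also shows that $S_i\ne\emptyset$, which covers the case $P\equiv0$. A union bound over $i$ and Theorem 1 finish the proof. □

The second term in (10) is negligible once $L$ is logarithmically large. The condition thus allows noise of order $\lambda(1-\rho)/(M\sqrt s)$.

### 4.2 FIR systems with arbitrary switching

If the switching depends on the input, as it does in piecewise linear models, it can avoid the rare regressors used in Lemma 3. We therefore need (8) to hold with probability close to one. The following proof uses a Gaussian rotation argument of the kind employed by Kane [16].

**Lemma 4.** *For every form $P$ of degree $s$ and every $\kappa>0$,*
$$
\Pr\{\operatorname{tr}H_P(g)>\kappa^2\|P(g)\|^2\}\le Cs/\kappa .
$$

*Proof:* We first show that if $f(\alpha)$ is a form of degree $s$ in $(\cos\alpha,\sin\alpha)$, then
$$
\big|\{\alpha\in[0,\pi/4]:\|f'(\alpha)\|>K\|f(\alpha)\|\}\big|\le Cs/K. \tag{12}
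$$
We may assume that $K\ge2s$. If $f$ is scalar, write $f=\cos^s\!\alpha\;q(\tan\alpha)$ with $\deg q\le s$. On this interval, $|f'|\le s|f|+2\cos^s\!\alpha\,|q'(\tan\alpha)|$. Thus $|f'|>K|f|$ implies $|q'|>K|q|/4$, and Fact 2 applies.

If $f$ is vector valued, let $\zeta$ be a standard Gaussian vector. At each $\alpha$, with probability at least $1/2$, both $|\zeta^Tf'|\ge\|f'\|/4$ and $|\zeta^Tf|\le2\|f\|$. The scalar case with $K/8$ and Fubini's theorem give (12).

Now let $\tilde g$ be an independent copy of $g$, and take $f(\alpha)=P(g\cos\alpha+\tilde g\sin\alpha)$. This process is stationary in $\alpha$, and (12) applies to both $f$ and $f'$. So, outside an event of probability $Cs/K$, we have $\|f'(0)\|\le K\|f(0)\|$ and $\|f''(0)\|\le K\|f'(0)\|$. Setting $Y=\|f'(0)\|^2-f(0)^Tf''(0)$, we conclude that
$$
\Pr\{|Y|>2K^2\|P(g)\|^2\}\le Cs/K. \tag{13}
$$

By Euler's identity, $f''(0)=\nabla^2P(g)[\tilde g,\tilde g]-sP(g)$. Hence
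$$
Y=\tilde g^TH_P(g)\tilde g+s\|P(g)\|^2 .
$$
Given $g$, this is a quadratic polynomial in $\tilde g$ whose mean is at least $\operatorname{tr}H_P(g)$. The Paley–Zygmund inequality for $Y^2$, together with (1), shows that $|Y|\ge\frac12\operatorname{tr}H_P(g)$ with conditional probability at least $1/144$. Comparing with (13) for $K=\kappa/2$ proves the lemma. □

**Theorem 3.** *Let $n_a=0$ and $w\in(0,1]$. Let the input be white Gaussian, with $T\ge Cnw^{-2}(N^2+\log(1/\delta))$. With probability at least $1-\delta$, the regressors at any set of at least $wT$ times are $\kappa$-exciting with $\kappa=Cs/w$. On this event, Algorithm 1 achieves*
$$
d_H(\hat\Theta,\Theta)\le Cs\epsilon/w
$$
*for every system, every noise bound, every admissible noise, and every switching sequence that uses each submodel at least $wT$ times.*

*Proof:* Within each residue class of times modulo $n$, the regressors are independent standard Gaussian vectors. Choose $\kappa=Cs/w$ so that the probability in Lemma 4 is at most $w/4$. Condition (8) is linear in the Gram matrix of $P$, so Fact 3 applies in each class, with failure probability $\delta/n$. It follows that every $P$ violates (8) at no more than $wT/2$ times. Any set of at least $wT$ times thus contains one at which (8) holds. Now apply Theorem 1. □

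### 4.3 Lower bounds

Let $e^*$ be the minimax error in the FIR case. The infimum is over all open-loop input sequences with $\sum_tu_t^2\le T$ and all estimators. The supremum of $d_H(\hat\Theta,\Theta)$ is over all systems with $s$ distinct submodels of norm at most $B$, all admissible noise, and all switching sequences that use each submodel at least $wT$ times.

The constructions below hide one submodel by covering its regressors with strips, as in plank problems [2,15]. We write $\xi_t=[u_{t-1},u_{t-2}]^T$ and identify $\mathbb R^2$ with the plane of the corresponding two parameters.

**Theorem 4.** *Let $n_a=0$, $n,s\ge2$, $w\le1/(2s)$ and $B\ge s\epsilon/w$. Suppose that $wT$ is an integer and $T\ge CnN^2/w^2$. Then*
$$
\frac{(s-1)\epsilon}{4\pi w}\le e^*\le\frac{Cs\epsilon}{w},
$$
*and the upper bound is achieved by Algorithm 1.*

*Proof:* Multiply a white Gaussian input by $1/2$. This doubles $\kappa$, and by Markov's inequality the energy is at most $T$ with probability at least $1/2$. Theorem 3 with $\delta=1/4$ shows that some realization gives the upper bound.

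For the lower bound, fix any admissible input. Since $\sum_t\|\xi_t\|^2\le2T$, at least $T/2$ times have $\|\xi_t\|\le2$. Consider the directions of these vectors modulo $\pi$, assigning any direction to a zero vector. By averaging, some arc of length $2\pi w$ contains the directions of a set $I$ of $wT$ such times.

Split the arc into $s-1$ equal parts, and let $v_1,\dots,v_{s-1}$ be unit vectors orthogonal to their midpoints. With $R=(s-1)\epsilon/(2\pi w)$,
$$
\min_j|Rv_j^T\xi_t|\le R\cdot2\cdot\frac{\pi w}{s-1}=\epsilon\qquad\text{for all }t\in I. \tag{14}
$$
Generate noise-free data from $\Theta=\{0,Rv_1,\dots,Rv_{s-1}\}$. Use $0$ exactly on $I$, use $Rv_1$ at least $2wT$ times, and use each other submodel at least $wT$ times. This is possible because $(s+1)w\le1$.

Let $\Theta'=\{Rv_0,Rv_1,\dots,Rv_{s-1}\}$, where $v_0$ is a new unit vector so close to $v_1$ that $R|(v_0-v_1)^T\xi_t|\le\epsilon$ for all $t$. This system explains the same data: reassign the times in $I$ according to (14), and give $wT$ of the original times of $Rv_1$ to $Rv_0$. Since $d_H(\Theta,\Theta')\ge R$, any estimate has error at least $R/2$ for one of the two systems. □

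If the switching were observed, the case $s=1$ of Theorems 1 and 3 would give error $O(\epsilon/w)$. Hiding the switching therefore costs a factor of order at least $s$. Requiring polynomial time for fixed $s$ costs only a further absolute constant.

A related construction applies to exogenous switching.

**Theorem 5.** *Let $n_c,s\ge2$, $T\ge3$, $\theta_0\in\mathbb R^n$ and $R=s\epsilon/(3\pi\sqrt{\log T})$, with $B\ge\|\theta_0\|+R$. Let the input be white Gaussian, and let the $\sigma_t$ be independent, uniform and independent of the input. There are two systems with all submodels within $R$ of $\theta_0$, each with an admissible noise process, such that any estimator has error at least $R/2$ with probability at least $1/3$ for one of them.*

*Proof:* Let $\Theta$ consist of $\theta_0$ and $s-1$ equally spaced points on the circle of radius $R$ around it in the plane above. Let $\Theta'$ consist of $s$ equally spaced points on that circle. Then $d_H(\Theta,\Theta')\ge R$.

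Fix a unit vector $\xi$. For either system, write the numbers $(\theta_j-\theta_0)^T\xi$ in increasing order as $-R\cos\alpha_j$, with $\alpha_j\in[0,\pi]$. The number of $\alpha_j$ in $[0,\alpha]$ is within $2$ of $s\alpha/\pi$. Hence $j-2\le s\alpha_j/\pi\le j+1$, and the $j$th numbers of the two systems differ by at most $3\pi R/s$.

Couple the systems by giving them the same input and initial conditions. At each time, draw an independent uniform rank, and activate in each system the submodel of that rank along $\xi_t$. Conditionally on the input, each switching sequence is independent and uniform, as required.

If $\|\xi_t\|\le2\sqrt{\log T}$, let the noise in each system move $(\theta_{\sigma_t}-\theta_0)^T\xi_t$ to the average of its two values. This requires noise of size at most $\epsilon$. Otherwise set the noise to zero. With probability at least $1-1/T\ge2/3$, the first case holds at all times, and the two records coincide. On that event, the estimate has error at least $R/2$ for one of the systems. □

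These two systems satisfy Assumption 1 in the FIR case. They also do so when $\theta_0$ is stable and reachable and $\epsilon$ is small. For fixed $\delta$, the record length required by Theorem 2 has $\log T=O(s\log(nL))$. At that length, and for fixed $\lambda$, Theorem 2 is therefore optimal up to a factor $O(\sqrt{\log(nL)})$.

## 5 Handling the Consistency Problem

The problems posed in [19] are to decide whether $\mathcal T$ is empty and, if it is not, to find one of its elements. Lauer [18] suggested seeking approximation schemes for problems of this kind. Theorem 3 leads to one for FIR models, with no assumption on the outputs or on how often each submodel is active.

**Theorem 6.** *Fix $s$ and $\beta\in(0,1)$. There are a constant $a=a(s,\beta)$ and a polynomial-time algorithm with the following property. Let $n_a=0$, and let the input be white Gaussian with $T\ge(2n)^a$. With probability at least $0.99$ over the input, for every output sequence and all $\epsilon,B>0$, the algorithm either correctly reports that $\mathcal T=\emptyset$, or returns $s$ submodels such that*
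$$
\min_j|y_t-\hat\theta_j^T\varphi_t|\le(1+\beta)\epsilon
$$
*for at least $(1-\beta)T$ values of $t$.*

Algorithm 1 first confines the frequently used submodels to balls whose radius is a constant multiple of $\epsilon$. Because this constant does not depend on $n$, the remaining search can be restricted to a subspace of constant dimension. The proof is in Appendix B.

## 6 An Illustrative Example

Consider a noise-free FIR record with white Gaussian input and two submodels, each active half of the time. Suppose that they are distinct, but so close that $|(\theta_1-\theta_2)^T\varphi_t|\le\epsilon$ for all $t$.

An admissible noise sequence then places all the data on one hyperplane. The corresponding Veronese matrix has nullity at least $n+1$, so the robust excitation condition of [19] fails. Furthermore, $(\theta_1,\theta)\in\mathcal T$ for every $\theta$ of norm at most $B$. Even an exact solver for the consistency problem may thus return a submodel unrelated to the system.

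Definition 1 involves only the regressors, so Theorem 3 still applies to a long enough record. Algorithm 1 has error $O(\epsilon)$. It returns no spurious submodel, since by Theorem 1(i), applied to $(\theta_1,\theta_1)\in\mathcal T$, each of its outputs lies within $5\kappa\epsilon$ of $\theta_1$.

## 7 Conclusions

For a fixed number of subsystems, well-excited switched ARX systems can be identified under bounded noise in polynomial time, with certified error bounds. The key step is to impose log-concavity on the hybrid decoupling polynomial, which makes rank minimization unnecessary. For FIR models under arbitrary switching, the resulting error $O(s\epsilon/w)$ is minimax optimal in the range covered by Theorem 4.

Several questions remain. For ARX systems with input-dependent switching, Theorem 1 applies, but we have not bounded $\kappa$. The sensor faults considered in [19] are not covered. Finally, the exponent of the running time grows linearly with $s$, and we have neither optimized the algorithm nor tested it numerically.

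## A Running time of Algorithm 1

We count arithmetic operations and univariate root computations. For rational data, the same steps have bit complexity polynomial in $T$, $N$ and the input length, if rational grids with comparable mesh are used.

*Number of tests.* There are $O(\log\Lambda)$ rounds. In a subspace of dimension $d\ge1$, the grid has mesh $r_k/(5\sqrt d)$. By comparing volumes, a ball of radius $7r_k$ contains at most $C^d$ grid points. Since $d\le2\min(n,s)\le2\log_2N$, each round has at most $sTN^{O(1)}$ candidates. All tested values of $\|\theta\|$ and $r$ are at most $\Lambda^{O(1)}$.

*Strict feasibility.* Take $\tau=\Lambda^{-3}$ in the proof of Lemma 1. By (7), a suitable multiple of the matrix constructed there has norm at most $\Lambda^{O(s)}$ and satisfies every constraint other than $X\succeq0$ with margin $\Lambda^{-O(s)}$. The constraints are given by linear maps of norm at most $\Lambda^{O(s)}$. We may therefore add a small multiple of the identity and retain a margin in all of them. Thus, whenever Lemma 1 asserts that a set is nonempty, that set contains a ball of radius $\Lambda^{-O(s)}$ within distance $\Lambda^{O(s)}$ of the origin.

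*Solving the tests.* A symmetric matrix is positive semidefinite exactly when the elementary symmetric functions of its eigenvalues are nonnegative. Checking the constraints of a sample therefore amounts to checking the signs of univariate polynomials of degree $O(ns)$ on $[-\epsilon,\epsilon]$. Any violation yields a separating hyperplane.

In polynomial time, the ellipsoid method [11] either finds a feasible point or concludes that no ball as above exists. We treat the second outcome as "empty". A set that is empty is then always declared empty, and a set covered by Lemma 1 never is. These are the only two properties used in the proof of Theorem 1. □

## B Proof of Theorem 6

The dimension reduction in Step 3 adapts the approach of [10]. Throughout, "constant" means depending only on $s$ and $\beta$.

Put $w=\beta/(4s)$, take $\kappa$ from Theorem 3, and let $R=15\kappa$. We assume that the input satisfies the conclusion of Theorem 3 and that
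$$
\frac1T\sum_tq(\varphi_t)^2\le2\,\mathbb Eq(g)^2\qquad\text{for all polynomials }q\text{ of degree at most }d, \tag{B.1}
$$
where $d\ge1$ is a constant fixed in Step 2.

To bound the probability of (B.1), consider the empirical Gram matrix of the orthonormal Hermite polynomials of degree at most $d$. Its mean is the identity, and it has at most $(n+1)^{2d}$ entries. Each entry has variance at most $2n9^d/T$, by (1) and because regressors at least $n$ steps apart are independent. Markov's inequality and Theorem 3 show that both assumptions hold with probability at least $0.99$ if $a$ is large enough.

**Step 0: Localization.** Suppose that $\Theta\in\mathcal T$. Submodels that are active fewer than $wT$ times account for at most $\beta T/4$ samples. Replace each of them by a copy of a more frequent one. By Theorem 1(ii), we can then write $\theta_j=c_j+\epsilon v_j^*$ with $c_j\in\hat\Theta$ and $\|v_j^*\|\le R$. The algorithm tries all choices of $(c_1,\dots,c_s)$, of which there are at most $s^s$. Consider the correct one.

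Let $e_t\in\mathbb R^s$ have entries $(y_t-c_j^T\varphi_t)/\epsilon$. For $x\in\mathbb R^s$ and $V=[v_1,\dots,v_s]$, define
$$
\psi(x)=\min\Big\{1,\ \beta^{-1}\big(\min_j|x_j|-1\big)_+\Big\},\qquad 
\Psi(V)=\frac1T\sum_t\psi(e_t-V^T\varphi_t).
$$
The function $\psi$ is $1/\beta$-Lipschitz, and $\Psi(V^*)\le\beta/4$. Any $V$ with $\Psi(V)\le\beta$ gives submodels $c_j+\epsilon v_j$ as required.

**Step 1: Grouping the samples.** Let $R'=8R\sqrt{s/\beta}$. If the columns of $V$ have norm at most $R$, then (B.1) shows that $\|V^T\varphi_t\|\le R'$ for all but $\beta T/32$ samples. On those samples, clipping the entries of $e_t$ to $[-R'-2,R'+2]$ does not change $\psi$.

Round the clipped vectors, with error at most $\beta^2/32$, to a constant number of values $e^1,\dots,e^m$. Let $\mu_l$ place mass $1/T$ at each $\varphi_t$ whose rounded value is $e^l$. For all such $V$,
$$
\Big|\Psi(V)-\sum_{l=1}^m\int\psi(e^l-V^Tx)\,d\mu_l(x)\Big|\le\frac\beta{16}. \tag{B.2}
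$$
The number $m$ does not depend on $d$.

**Step 2: Finitely many moments suffice.** By (B.1), the image of $\mu_l$ under $V^T$ is a measure $\mu$ on $\mathbb R^s$ of mass at most one, with
$$
\int\|x\|^{2k}d\mu\le2(sR^2)^k(2k-1)!!\qquad\text{for }1\le k\le d. \tag{B.3}
$$
We claim that there are constants $d$ and $\tau>0$ with the following property. If two measures of mass at most one satisfy (B.3), and their moments of orders $0,\dots,d$ differ by at most $\tau$, then their integrals of any $1/\beta$-Lipschitz function with values in $[0,1]$ differ by at most $\beta/(8m)$.

Otherwise, take counterexamples with $d\to\infty$ and $\tau\to0$. By (B.3), a subsequence of these pairs converges weakly and in all moments. The two limits have the same moments, with Gaussian growth, so they are equal. This is a contradiction, because weak convergence is uniform over bounded Lipschitz classes.

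**Step 3: Reducing the dimension.** For $1\le k\le d$, let $A_{l,k}=\int\mathrm{He}_k(x)\,d\mu_l(x)$, where $\mathrm{He}_k$ is the Hermite tensor of order $k$. For a symmetric tensor $U$, we have $\mathbb E\langle\mathrm{He}_k(g),U\rangle^2=k!\,\|U\|^2$. The Cauchy–Schwarz inequality and (B.1) therefore give $\|A_{l,k}\|^2\le2\,k!$.

View each $A_{l,k}$ as an $n\times n^{k-1}$ matrix. Let $\mathcal U$ be the span of the left singular vectors of all these matrices with singular value above a constant $\tau'>0$. Then $\dim\mathcal U\le2md\,d!/\tau'^2$. If $x_1,\dots,x_k$ have norm at most $R$, projecting them onto $\mathcal U$ one at a time changes $A_{l,k}[x_1,\dots,x_k]$ by at most $k\tau'R^k$ in total.

Fix a subspace $\mathcal U'\subset\mathcal U^\perp$ of dimension $\min(s,\dim\mathcal U^\perp)$. Some orthogonal map fixes $\mathcal U$ pointwise and carries the columns of $V^*$ into $\mathcal U\oplus\mathcal U'$. Call the result $V'$. The columns of $V'$ and $V^*$ have the same inner products and the same projections onto $\mathcal U$.

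By Wick's formula [14], a product $\prod_i x_i^Tx$ is a sum over partial pairings of the vectors $x_i$. Each term is the product of the inner products of the pairs, times a Hermite tensor applied to the unpaired vectors. Hence, for a small enough constant $\tau'$, the images of $\mu_l$ under $V'^T$ and $V^{*T}$ have moments up to order $d$ that differ by at most $\tau$. Step 2 and (B.2) give
$$
\Psi(V')\le\Psi(V^*)+\frac\beta{16}+\frac\beta8+\frac\beta{16}\le\frac\beta2 .
$$

**Step 4: Search.** By (B.1), $\Psi$ is $\sqrt2/\beta$-Lipschitz. Take a $\beta^2/4$-net of the matrices whose columns lie in $\mathcal U\oplus\mathcal U'$ and have norm at most $R$. It has constant size and contains a matrix $V$ with $\Psi(V)\le\beta$.

The algorithm evaluates $\Psi$ on this net for every choice of $(c_1,\dots,c_s)$, and returns the first solution it finds. If there is none, or if Algorithm 1 reports inconsistency, the argument above shows that $\mathcal T=\emptyset$. For fixed $s$ and $\beta$, every step takes polynomial time. □
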